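# Which sets are domains of superefficiency? Maxisets in regular parametric models

Claude

*Autonomous unpublished manuscript*

We study maxisets in a $d$-dimensional parametric model which is uniformly locally asymptotically normal and has an efficient estimator. Performance at a point is measured by the upper limit of the normalized risk. For losses that are non-decreasing, non-constant functions of a norm, with at most quadratic growth, we prove that the domains of superefficiency are exactly the countable unions of compact porous sets.

We then take the quadratic loss normalized by the Fisher information, whose efficient value is $d$. The set where the risk is at most $v$ has Hausdorff dimension at most $v$. It is countable if $v$ is below an explicit constant $v_0\approx0.48$, and can have positive dimension if $v>v_0$. For $v=d-\epsilon$ and $\epsilon\to0$, its smallest possible codimension is equivalent to $(\log2)^{-1}\sqrt{2\epsilon/\log(1/\epsilon)}$ if $d=1$. It is of order $\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$ if $d=2$, and of order $\epsilon$ if $d\ge3$.

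*Keywords:* Fisher information; Hausdorff dimension; maxisets; porous sets; superefficiency

## 1. Introduction

Hodges's example shows that the efficiency bound of parametric statistics can be beaten at some parameter values. Le Cam (1953) proved that these values form a Lebesgue null set; see also Bahadur (1964) and the survey of van der Vaart (1997). This theorem does not say which null sets occur. Nor does it relate the size of the set to the amount by which the bound is beaten.

Both are questions about maxisets. Kerkyacharian and Picard (2002) proposed to judge a procedure by the set of all parameters at which it reaches a prescribed performance. They noted that in regular parametric models, for the usual rate and a large constant, this set is typically the whole space. They mentioned the domains of superefficiency as worth studying, and turned to nonparametric problems. We take up the parametric problem here.

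Our first purpose is to identify these domains. A set is porous if every small ball centred on it contains a hole of comparable size. We work in a regular model, with a loss which is a monotone function of a norm, and ask that the bound be beaten by a fixed margin for all large sample sizes. We prove that a set is the domain of superefficiency of some estimator if and only if it is a countable union of compact porous sets. The estimator can be chosen efficient at every other point. Thus the answer depends neither on the model nor on the loss, and it cannot be expressed through measure or dimension. In dimension one, some estimator is superefficient exactly on the badly approximable numbers, a set of full dimension. On the other hand, there is a compact set of dimension zero on the whole of which no estimator is superefficient.

Our second purpose is to measure, for quadratic loss, how much dimension a given gain in risk costs. A large gain is possible only on a countable set, and we find the exact threshold. For a small gain $\epsilon$ we find the order of the cost in every dimension, and its constant in dimension one. The cases $d=1$, $d=2$ and $d\ge3$ differ. The reason is the capacity of a small hole, which also underlies Brown's (1971) explanation of the Stein effect by the transience of Brownian motion.

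Several earlier works are close to these questions. Barron and Hengartner (1998) obtained negligibility of superefficiency by information-theoretic arguments. Vovk (2009) proved countability in univariate models for a different notion of superefficiency, based on tail probabilities. Wu and Verdú (2011) compared the small-noise Bayes risk of a prior with its information dimension. Our bound of the dimension by the risk is an application of their argument. That bound turns out to have the wrong order for small gains when $d\le2$. The relation between second-order minimax risk and a Dirichlet eigenvalue, which we use on sets with holes, is due to Levit (1980) and Bickel (1981).

Section 2 fixes the assumptions and definitions. Section 3 identifies the domains of superefficiency. Section 4 states the results on dimension and reduces them to a problem about Fisher information. The two sides of that problem are treated in Sections 5 and 6.

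## 2. Maxisets in regular models

Throughout, $Z$ is a standard Gaussian vector of $\mathbb R^d$ with density $\varphi$. We write $|\cdot|$ for the Euclidean or operator norm, $B(x,r)$ for an open ball and $\dim$ for Hausdorff dimension. The positive constants $c,C$ may change from line to line.

### 2.1. The models

Let $\Theta\subset\mathbb R^d$ be open and non-empty, and let $\{P^n_\theta,\theta\in\Theta\}$ be a sequence of models. Let $S(\theta)$ be a positive definite matrix depending continuously on $\theta$. Its square plays the part of the Fisher information. Estimators take values in $\mathbb R^d$. We assume the following throughout.

**(A1)** For each $n$, the map $\theta\mapsto P_\theta^n$ is continuous in total variation. Whenever $\theta_n\to\theta\in\Theta$, there are statistics $\Delta_n$, converging in law to $Z$ under $P^n_{\theta_n}$, such that under this law, for all $h_n\to h$,

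$$\log\frac{dP^n_{\theta_n+S(\theta)^{-1}h_n/\sqrt n}}{dP^n_{\theta_n}}=h\cdot\Delta_n-\frac{|h|^2}2+o_P(1).$$

**(A2)** There is an estimator $T_n$ such that, under each $P_\theta^n$, the vector $Z_n=\sqrt n\,S(\theta)(T_n-\theta)$ converges in law to $Z$ and $\mathrm E|Z_n|^2\to d$.

These conditions hold for samples from a minimal exponential family in its mean parametrization. Ibragimov and Has'minskii (1981, Chapters II and III) give general sufficient conditions.

### 2.2. Losses and maxisets

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and $V(\theta)$ an invertible matrix depending continuously on $\theta$. Let $w:[0,\infty)\to[0,\infty)$ be non-decreasing, left-continuous and non-constant on $(0,\infty)$, with $w(t)\le C(1+t^2)$. For a sequence of estimators $\hat\theta=(\hat\theta_n)$, put

$$R_n(\theta)=\mathrm E^n_\theta\,w\big(\sqrt n\,\|V(\theta)(\hat\theta_n-\theta)\|\big),\qquad \rho(\theta)=\limsup_nR_n(\theta).$$

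The efficient value of the risk is $\rho^*(\theta)=\mathrm E\,\ell_\theta(Z)$, where $\ell_\theta(z)=w(\|V(\theta)S(\theta)^{-1}z\|)$. The function $\rho^*$ is continuous. By (A1), truncation and Fatou's lemma, each $R_n$ is lower semicontinuous.

**Definition 1.** *The maxiset of $\hat\theta$ at level $v$ is $MS(\hat\theta)(v)=\{\theta:\rho(\theta)\le v\}$. Its domain of superefficiency is $\{\theta:\rho(\theta)<\rho^*(\theta)\}$.*

Kerkyacharian and Picard (2002) use a supremum over $n$ instead of an upper limit. Their sets are contained in ours, so our upper bounds on size apply to them too.

### 2.3. Passage to the Gaussian shift

The first lemma is the classical argument of Hájek (1972) and Le Cam, with a moving base point.

**Lemma 1.** *Let $n_k\to\infty$, $x_k\to\theta\in\Theta$ and $H\subset\mathbb R^d$. Suppose that for each $h\in H$ there are $\theta_{k,h}\in\Theta$ with $\sqrt{n_k}\,S(\theta)(\theta_{k,h}-x_k)\to h$. Then there is a randomized estimator $U$, based on $X=h+Z$, such that*

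$$\mathrm E_h\,\ell_\theta(U-h)\le\limsup_kR_{n_k}(\theta_{k,h})\qquad\text{for all }h\in H.$$

**Proof.** Put $U_k=\sqrt{n_k}\,S(\theta)(\hat\theta_{n_k}-x_k)$. Along a subsequence, $(\Delta_{n_k},U_k)$ converges in law under $x_k$ to a pair $(X,U)$, with $U\in\mathbb R^d\cup\{\infty\}$. By Le Cam's third lemma, its limit under $\theta_{k,h}$ is obtained by multiplying this law by $\exp(h\cdot X-|h|^2/2)$. Then $X$ has the law of $h+Z$, and the conditional law of $U$ given $X$ does not depend on $h$. The loss, extended by $\sup w$ at infinity, is lower semicontinuous, which gives the inequality. Replacing the value $\infty$ by $0$ does not increase the loss. □

**Lemma 2.** *Let $\gamma_n:\mathbb R^d\to\mathbb R^d$ be uniformly bounded and uniformly Lipschitz. Suppose that $w$ is continuous or that the Lipschitz constants are at most $1/2$. If $Y_n=Z_n+\gamma_n(Z_n)+o_P(1)$ and $Y_n-Z_n$ is uniformly bounded, then*

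$$\mathrm E\,\ell_\theta(Y_n)-\mathrm E\,\ell_\theta(Z+\gamma_n(Z))\to0.$$

**Proof.** Passing to subsequences, we may assume that $\gamma_n\to\gamma$ locally uniformly. Both vectors converge in law to $Z+\gamma(Z)$, and their squared norms are uniformly integrable. The discontinuities of $\ell_\theta$ form a Lebesgue null set. If $\gamma$ is $1/2$-Lipschitz, the limit has a density and avoids this set almost surely. □

## 3. Domains of superefficiency and porous sets

**Definition 2.** *A set $F\subset\mathbb R^d$ is porous if there is $\eta\in(0,1)$ such that, for all $x\in F$ and $0<r\le1$, the ball $B(x,r)$ contains a ball of radius $\eta r$ disjoint from $F$.*

**Theorem 1.** *Assume (A1) and (A2), and take any loss as in Section 2.2. For $A\subset\Theta$, the following are equivalent.*

*(a) $A$ is the domain of superefficiency of some estimator.*

*(b) $A$ is a countable union of compact porous sets.*

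*(c) Some estimator satisfies $\rho<\rho^*$ on $A$ and $R_n\to\rho^*$ at every point of $\Theta\setminus A$.*

**Remarks.** Porous sets are nowhere dense, and they are null by Lebesgue's density theorem. In our setting, Theorem 1 therefore contains Le Cam's theorem.

Take $\Theta=\mathbb R$. The rationals and the triadic Cantor set satisfy (b). So do the badly approximable numbers, which have dimension one. Indeed, the set of $x$ with $|x-p/q|\ge c/q^2$ for all rationals $p/q$ is closed, and it is porous by Dirichlet's approximation theorem.

In contrast, consider the numbers of $[0,1]$ whose binary digits vanish outside the positions $\bigcup_k[k!,k!+k]$. They form a compact set of dimension zero. Each of its non-empty relatively open subsets contains arbitrarily long arithmetic progressions, and so is not porous. By Baire's theorem, this set lies in no domain of superefficiency.

### 3.1. Two lemmas

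As in Stein (1981), we improve an estimator by adding a small vector field of negative divergence. Porosity lets us place the compensating positive divergence in the holes. Let $\|\gamma\|_{C^2}$ be the sum of the supremum norms of $\gamma$ and its first two derivatives, and put

$$\Lambda_\theta(\gamma)=\mathrm E\big[\ell_\theta(Z)\big(Z\cdot\gamma(Z)-\operatorname{div}\gamma(Z)\big)\big],\qquad M_\theta=\mathrm E\big[\ell_\theta(Z)(ZZ^{T}-\mathrm{Id})\big].$$

**Lemma 3.** *The matrix $M_\theta$ is positive definite and continuous in $\theta$. If $\gamma(z)=b+\Gamma z$, then $\Lambda_\theta(\gamma)=\operatorname{tr}(M_\theta\Gamma)$. If $\|\gamma\|_{C^2}\le1/2$, then, uniformly for $\theta$ in a compact set,*

$$\mathrm E\,\ell_\theta(Z+\gamma(Z))=\rho^*(\theta)+\Lambda_\theta(\gamma)+O(\|\gamma\|_{C^2}^2).$$

**Proof.** Continuity follows from a linear change of variables. The formula for affine maps follows from the evenness of $\ell_\theta$.

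Let $e$ be a unit vector and $K$ a symmetric convex body. By Prékopa's theorem, $s\mapsto P(Z\in K\mid e\cdot Z=s)$ is even and log-concave. It is thus a non-increasing, non-constant function of $s^2$, so that $\mathrm E[1_{K^c}(Z)((e\cdot Z)^2-1)]>0$. Now write $\ell_\theta=\int_0^\infty1\{\ell_\theta>u\}\,du$. The set $\{\ell_\theta\le u\}$ is a symmetric convex body for $u$ in a non-trivial interval, and the other levels contribute zero. Hence $e^TM_\theta e>0$.

Put $a=\|\gamma\|_{C^2}$. The inverse of $z\mapsto z+\gamma(z)$ has the form $y\mapsto y-\tilde\gamma(y)$, with $\tilde\gamma=\gamma+O(a^2)$ and $D\tilde\gamma=D\gamma+O(a^2)$. So $Z+\gamma(Z)$ has density

$$\varphi(y-\tilde\gamma(y))\det(\mathrm{Id}-D\tilde\gamma(y))=\varphi(y)\big[1+y\cdot\gamma(y)-\operatorname{div}\gamma(y)+O(a^2e^{2|y|})\big].$$

Integrating against $\ell_\theta$ gives the expansion. □

**Lemma 4.** *Let $F$ be compact and porous with constant $\eta$, and let $t\ge1$. There is a smooth vector field $G$, vanishing at distance more than $2$ from $tF$, such that $\|G\|_{C^2}\le C(d,\eta)$ and $\operatorname{div}G\le-1$ on $tF$.*

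**Proof.** Take a maximal $1$-separated subset $\{x_i\}$ of $tF$, and balls $B(y_i,\eta)\subset B(x_i,1)$ disjoint from $tF$. Fix a smooth $\beta\ge0$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For a given $i$ and $0\le s\le1$, put

$$c_s=(1-s)x_i+sy_i,\qquad\lambda_s=1-s+s\eta/2,\qquad\beta_s(x)=\lambda_s^{-d}\beta\big((x-c_s)/\lambda_s\big).$$

With dots denoting derivatives in $s$, define

$$G_i(x)=-\int_0^1\beta_s(x)\Big(\dot c_s+\frac{\dot\lambda_s}{\lambda_s}(x-c_s)\Big)ds.$$

Differentiation gives $\operatorname{div}G_i=\int_0^1\partial_s\beta_s\,ds=\beta_1-\beta_0$. Here $\beta_1$ vanishes on $tF$, and $\beta_0=1$ on $B(x_i,1)$. The field $G_i$ is supported in $B(x_i,2)$, and these balls have bounded overlap. Take $G=\sum_iG_i$. □

### 3.2. Proof of Theorem 1

Clearly (c) implies (a).

*(a) implies (b).* Exhaust $\Theta$ by an increasing sequence of compact sets $K_m$. The domain of superefficiency is the union of the compact sets

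$$F=\{\theta\in K_m:\ R_n(\theta)\le\rho^*(\theta)-1/m\ \text{ for all }n\ge m\}.$$

Suppose that such an $F$ is not porous. For each $k\ge2$ there are $x_k\in F$ and $r_k\le1$ such that every point of $B(x_k,r_k/2)$ is within $r_k/k$ of $F$. Along a subsequence, $x_k\to\theta$.

Take $n_k=\lceil k/r_k^2\rceil$. Then $\sqrt{n_k}\,r_k\to\infty$ and $\sqrt{n_k}\,r_k/k\to0$. So Lemma 1 applies with $H=\mathbb R^d$ and all $\theta_{k,h}\in F$. It gives an estimator in the Gaussian shift with risk at most $\rho^*(\theta)-1/m$ everywhere. But the minimax risk there is $\mathrm E\,\ell_\theta(Z)$, because $\ell_\theta$ has convex symmetric sublevel sets (van der Vaart 1998, Proposition 8.6). This is a contradiction.

*(b) implies (c).* Let $A=\bigcup_{k\ge1}F_k$, with each $F_k$ compact and porous. Choose a continuous matrix function $N_k$ on $\mathbb R^d$, compactly supported in $\Theta$ and equal to $S(\theta)^{-1}M_\theta^{-1}S(\theta)$ on $F_k$. The numbers $L_k\ge1$ and $a_k>0$ are chosen below. For $n\ge L_k^2$, let $G_{k,n}$ be the field of Lemma 4 for $F_k$ and $t=\sqrt n/L_k$. For smaller $n$, let $G_{k,n}=0$. Define

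$$\hat\theta_n=T_n+\frac1{\sqrt n}\sum_ka_kN_k(T_n)\,G_{k,n}\Big(\frac{\sqrt n\,T_n}{L_k}\Big),\tag{1}$$

and, for a given $\theta$,

$$\gamma_{k,n}(z)=S(\theta)N_k(\theta)\,G_{k,n}\Big(\frac{\sqrt n\,\theta+S(\theta)^{-1}z}{L_k}\Big).$$

There is $C_k\ge1$, independent of $\theta$, $n$ and $L_k$, which bounds both $\|\gamma_{k,n}\|_{C^2}$ and $\sup|N_k|\sup|G_{k,n}|$.

For $\theta\in F_k$ and $n\ge L_k^2$, Taylor's formula at $z=0$ and Lemma 3 give

$$\Lambda_\theta(\gamma_{k,n})=L_k^{-1}(\operatorname{div}G_{k,n})(\sqrt n\,\theta/L_k)+O(L_k^{-2}),$$

uniformly in $\theta$ and $n$. Fix $L_k$ so large that this is at most $-1/(2L_k)$.

We require $a_kC_k\le2^{-k-1}\min(1,a_1^2,\dots,a_{k-1}^2)$. Then the series (1) converges uniformly. The field $\gamma_n=\sum_{j\ge k}a_j\gamma_{j,n}$ has $C^2$ norm at most $1/2$, and differs from $a_k\gamma_{k,n}$ by at most $a_k^2$ in this norm. By Lemma 3, for $\theta\in F_k$ and $n\ge L_k^2$,

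$$\mathrm E\,\ell_\theta(Z+\gamma_n(Z))\le\rho^*(\theta)-\frac{a_k}{2L_k}+C_k'a_k^2,\tag{2}$$

where $C_k'$ does not depend on the sequence $(a_j)$. Choosing the $a_k$ successively, we can also require $C_k'a_k<1/(2L_k)$.

Let $\theta\in A$, and let $k$ be the first index with $\theta\in F_k$. For $j<k$ the point $\theta$ is at positive distance from $F_j$, so the $j$th term of (1) vanishes with probability tending to one. Also $N_j(T_n)\to N_j(\theta)$ in probability for each $j$. Hence

$$\sqrt n\,S(\theta)(\hat\theta_n-\theta)=Z_n+\gamma_n(Z_n)+o_P(1).$$

Lemma 2 and (2) give $\rho(\theta)<\rho^*(\theta)$. If $\theta\notin A$, each term of (1) vanishes with probability tending to one, and Lemma 2 with $\gamma_n=0$ gives $R_n(\theta)\to\rho^*(\theta)$. □

## 4. The size of maxisets for quadratic loss

From now on,

$$R_n(\theta)=n\,\mathrm E_\theta^n|S(\theta)(\hat\theta_n-\theta)|^2,\tag{3}$$

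so that $\rho^*=d$. Let $D(v)$ be the supremum of $\dim MS(\hat\theta)(v)$ over all estimators. With $\xi$ a standard real Gaussian variable, put

$$v_0=\max_{a>0}\ a^2\,\mathrm E\big(1-\tanh(a^2+a\xi)\big)^2.$$

Numerically, $v_0$ is about $0.48$. Finally, put

$$\tau_1(\epsilon)=\frac1{\log2}\sqrt{\frac{2\epsilon}{\log(1/\epsilon)}},\qquad\tau_2(\epsilon)=\frac{\epsilon\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad\tau_d(\epsilon)=\epsilon\quad(d\ge3).$$

**Theorem 2.** *Assume (A1) and (A2), and take the risk (3).*

*(i) $D(v)\le v$ for all $v\ge0$.*

*(ii) If $v<v_0$, every maxiset at level $v$ is countable. If $v>v_0$, then $D(v)>0$.*

*(iii) If $d=1$, then $1-D(1-\epsilon)\sim\tau_1(\epsilon)$ as $\epsilon\to0$. If $d\ge2$, there are $c,C>0$, depending only on $d$, such that for small $\epsilon$*

$$c\,\tau_d(\epsilon)\le d-D(d-\epsilon)\le C\,\tau_d(\epsilon).$$

**Remarks.** By (ii), a quadratic risk of smaller order than $1/n$ is possible only on a countable set.

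Statement (i) is an equality at each integer $k\le d$. To see this, whenever $T_n$ lies in a fixed closed ball of $\Theta$, project it onto a $k$-plane through the centre, orthogonally for $S(T_n)^2$.

The large maxisets in (ii) and (iii) are obtained with estimators which have $\rho\le v$ on a compact set and are efficient outside it. We do not determine $D(v)$ in general, nor the constants in (iii) for $d\ge2$.

### 4.1. Reduction to the Gaussian shift

For compact $E\subset\mathbb R^d$, put

$$\mathcal R(E)=\inf_U\sup_{h\in E}\mathrm E|U(h+Z)-h|^2,\qquad\overline{\mathcal R}(E)=\limsup_{t\to\infty}\mathcal R(tE).$$

Randomization does not reduce $\mathcal R$. Estimators may be projected onto a ball containing $E$, after which their risks are uniformly Lipschitz on that ball. So $\mathcal R$ is continuous for the Hausdorff distance.

**Proposition 1.** *(a) If $v'>v$, every maxiset at level $v$ is covered by countably many invertible linear images of compact sets $E$ with $\overline{\mathcal R}(E)<v'$.*

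*(b) If $E$ is compact and $\overline{\mathcal R}(E)<v$, there are an invertible affine image $F\subset\Theta$ of $E$ and an estimator with $\rho\le v$ on $F$ and $R_n\to d$ outside $F$.*

**Proof of (a).** Fix a small $\delta>0$. The maxiset is covered by countably many compact sets

$$F=\{\theta\in K:\ R_n(\theta)\le v+\delta\ \text{ for all }n\ge m\}.$$

Here $K$ is a closed ball on which $S(\theta)S_0^{-1}$ and its inverse have norm at most $1+\delta$, with $S_0$ the value of $S$ at the centre. Put $E=S_0F$ and $v_1=(1+\delta)^4(v+2\delta)$.

Fix an integer $L$. We claim that for all large $t$, $\mathcal R(tE\cap Q)<v_1$ for every closed cube $Q$ of side $3L$. Otherwise, take counterexamples $t_k\to\infty$ and $Q_k$, and points $x_k\in F$ with $t_kS_0x_k\in Q_k$. Along a subsequence, $x_k\to\theta$ and $(t_kE\cap Q_k)-t_kS_0x_k$ converges to a compact set $H$ with $\mathcal R(H)\ge v_1$.

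Put $P=S(\theta)S_0^{-1}$. Lemma 1, with $n_k=\lceil t_k^2/|P|^2\rceil$, gives $\mathcal R(PH/|P|)\le v+\delta$. From $X=h+Z$ we can produce an observation of $Ph/|P|$ in standard noise, by adding independent Gaussian noise to $PX/|P|$. Therefore $\mathcal R(H)\le|P|^2|P^{-1}|^2(v+\delta)<v_1$, which proves the claim.

Now take a grid of cubes of side $L$, shifted by a uniform element of $\{1,\dots,L\}^d$. For each cube $Q$, let $3Q$ be the concentric cube of side $3L$. Choose an estimator $U_Q$ with values in $3Q$ and risk at most $v_1$ on $tE\cap3Q$. Use $U_Q(X)$ when $X\in Q$.

If $|Z|\le\sqrt L$, the selected cube meets the closed ball of radius $\sqrt L$ about $h$. All such cubes satisfy $h\in3Q$, and their expected number is $1+O(L^{-1/2})$. If $|Z|>\sqrt L$, the error is at most $|Z|+CL$. Thus $\overline{\mathcal R}(E)\le v_1+o(1)$ as $L\to\infty$. It remains to take $\delta$ small. □

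**Proof of (b).** Take $\overline{\mathcal R}(E)<v_1<v$ and a small $\delta>0$. For large $t$, rescaling gives a bounded estimator $x\mapsto x+\gamma^0(x)$ with risk at most $(1+\delta)v_1$ on $tE$ when the noise has covariance $(1+\delta)\mathrm{Id}$. Let $\gamma^1$ be the convolution of $\gamma^0$ with $N(0,\delta\,\mathrm{Id})$. By Jensen's inequality, $x+\gamma^1(x)$ satisfies the same bound in standard noise.

For $h\in tE$ we have $\mathrm E|\gamma^0(h+\sqrt{1+\delta}\,Z)|^2\le C$. Apply the Cauchy–Schwarz inequality in the convolution, with the $N(h,(1+\delta)\mathrm{Id})$ density as weight. It shows that $\gamma^1$ and $D\gamma^1$ are bounded by $C(\delta,b)$ within distance $b+1$ of $tE$, for any $b$.

Multiply $\gamma^1$ by a $1$-Lipschitz function with values in $[0,1]$, equal to $1$ within distance $b$ of $tE$ and to $0$ beyond distance $b+1$. By convexity, this adds at most $\mathrm E|Z|^21\{|Z|>b\}$ to the risk on $tE$. For suitable $\delta$ and $b$, we obtain fields $\gamma_t$, bounded and Lipschitz uniformly in $t$, such that $x+\gamma_t(x)$ has risk at most some $v_2<v$ on $tE$.

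Fix $\theta_0\in\Theta$, put $S_0=S(\theta_0)$ and $F=\theta_0+\alpha S_0^{-1}E$, and define, for large $n$,

$$\hat\theta_n=T_n+n^{-1/2}S_0^{-1}\gamma_{\alpha\sqrt n}\big(\sqrt n\,S_0(T_n-\theta_0)\big).$$

For $\theta\in F$, let $h_n=\sqrt n\,S_0(\theta-\theta_0)\in\alpha\sqrt n\,E$. The normalized error differs from $Z_n+\gamma_{\alpha\sqrt n}(h_n+Z_n)$ by at most $o(1)(1+|Z_n|)$ as $\alpha\to0$, uniformly in $n$ and $\theta$. For small $\alpha$, Lemma 2 gives $\rho\le v$ on $F$. Outside $F$ the correction vanishes with probability tending to one, so $R_n\to d$. □

### 4.2. Proof of Theorem 2(i) and (ii)

For (i), it suffices by Proposition 1(a) to show that $\dim E\le\overline{\mathcal R}(E)$. Let $0<s<\dim E$. Frostman's lemma (Mattila 1995) gives a random variable $Y\in E$ with $P(Y\in B(x,r))\le Cr^s$ for all balls. The density of $tY+Z$ is then at most $Ct^{-s}$, so its differential entropy $\mathcal H(t)$ is at least $s\log t-C$. By the identity of Guo *et al.* (2005),

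$$t\,\mathcal H'(t)=\mathrm E\big|tY-\mathrm E(tY\mid tY+Z)\big|^2\le\mathcal R(tE).$$

Integration gives $s\le\overline{\mathcal R}(E)$.

For (ii), consider the two-point set $\{-a,a\}$ on a line. The Bayes rule $a\tanh(aX)$ for the uniform prior has equal risks at both points, so it is minimax. Hence $v_0$ is the largest value of $\mathcal R$ on two-point sets. An infinite compact set $E$ contains pairs at arbitrarily small distances, so $\overline{\mathcal R}(E)\ge v_0$. By Proposition 1(a), a maxiset at a level $v<v_0$ is a countable union of finite sets.

Conversely, let $E\subset[0,1]$ be the symmetric two-piece Cantor set of ratio $\alpha<1/4$, placed on a coordinate axis. We use only that coordinate of $X$. For $t\ge1$, some generation of $tE$ consists of intervals of length $2a\in[\alpha^{1/2},\alpha^{-1/2})$. They are separated by at least $a/\alpha\ge\alpha^{-1/2}/2$, and every point of $tE$ is within $\alpha^{1/2}$ of an endpoint.

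Select the interval nearest to $X$, with centre $x_0$, and put $U=x_0+a\tanh(a(X-x_0))$. If $h$ is an endpoint, then

$$|U-h|\le1+4|X-h|.\tag{4}$$

Indeed, if $|X-h|\le a/2$, the correct interval is selected and the error is at most $2ae^{-a^2}\le1$. For other values of $X$ which select it, the error is at most $2a\le4|X-h|$. If another interval is selected, the error is at most $2|X-h|+2a\le3|X-h|$.

As $\alpha\to0$, the probability of a wrong selection tends to zero uniformly in $t$. By (4), the risk at an endpoint is at most $v_0+o(1)$, and moving $h$ by at most $\alpha^{1/2}$ changes the risk by $o(1)$. Thus $\overline{\mathcal R}(E)\le v_0+o(1)$, while $\dim E>0$. We conclude by Proposition 1(b). □

### 4.3. Small gains and Fisher information

For a positive function $m$, put $J(m)=\int|\nabla m|^2/m$. The Bayes risk of a prior $\mu$ in the Gaussian shift is $d-J(\mu*\varphi)$ (Brown 1971). By the minimax theorem,

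$$d-\mathcal R(E)=\inf\{J(\mu*\varphi):\ \mu\text{ a probability on }E\}.$$

**Definition 3.** *A non-empty compact set $E$ has gain $\epsilon$ if, for all large $t$, every probability $\mu$ on $tE$ satisfies $J(\mu*\varphi)\ge\epsilon$. We write $\kappa_d(\epsilon)$ for the infimum of $d-\dim E$ over such sets.*

**Proposition 2.** *As $\epsilon\to0$, $\kappa_1(\epsilon)\le(1+o(1))\tau_1(\epsilon)$, and $\kappa_d(\epsilon)\le C\tau_d(\epsilon)$ for $d\ge2$.*

**Proposition 3.** *As $\epsilon\to0$, $\kappa_1(\epsilon)\ge(1-o(1))\tau_1(\epsilon)$ and $\kappa_2(\epsilon)\ge c\,\tau_2(\epsilon)$.*

For each $\delta\in(0,1)$, Proposition 1 gives

$$\kappa_d((1-\delta)\epsilon)\le d-D(d-\epsilon)\le\kappa_d((1+\delta)\epsilon).$$

Theorem 2(iii) follows from these two propositions and, for $d\ge3$, from Theorem 2(i). The rest of the paper proves the propositions.

## 5. Large sets with a prescribed gain

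In this section $\mu$ is a probability with compact support and $f=\sqrt{\mu*\varphi}$. Thus $\int f^2=1$ and $J(\mu*\varphi)=4\int|\nabla f|^2$.

### 5.1. The effect of one hole

A hole narrower than the noise does not make $f$ vanish, but it prevents $f$ from being flat. The proof uses a band-limited function of the kind found in the Beurling–Selberg theory (see Vaaler 1985).

**Lemma 5.** *There are $\Omega,\sigma,r_0>0$ with the following property. If $r\le r_0$ and $\mu(B(y,r))=0$, then*

$$\int\omega_yf^2\le e^{\Omega^2/r^2}\int\omega_y|\nabla f|^2,\qquad\omega_y(x)=e^{-|x-y|^2/(2\sigma^2)}.$$

*If $d=1$, any $\Omega>\pi$ is possible, with $\sigma$ and $r_0$ depending on $\Omega$.*

**Proof.** We need a real integrable function $b$, with spectrum in some ball $\{|\xi|\le\Omega_0\}$, such that $b\le0$ outside $B(0,1)$ and $\int b>0$. In any dimension, take $b(x)=(1-|x|^2)\psi(ax)^2$, with $\psi\ne0$ a real band-limited Schwartz function and $a$ large. If $d=1$, take any $\Omega_0>\pi$, put $x_0=\pi/\Omega_0$, and use

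$$b(x)=\frac{(1-x^2)\cos^2(\Omega_0x/2)}{(x^2-x_0^2)^2}.$$

Poisson summation on $x_0+2x_0\mathbb Z$ gives $\int b=4x_0b(x_0)>0$.

Assume $y=0$ and write $\omega=\omega_0$. A Gaussian computation shows that $e^{i\xi\cdot x-|x|^2/(2+2\sigma^2)}=(u_\xi*\varphi)(x)$ for a function $u_\xi$ with

$$|u_\xi|=(1+\sigma^{-2})^{d/2}\,e^{(1+\sigma^{-2})|\xi|^2/2}\,\omega.$$

The function $b(x/r)e^{-|x|^2/(2+2\sigma^2)}$ has integral $(1+o(1))r^d\int b$ as $r\to0$. Normalize it and use the Fourier representation of $b$. We obtain a real function $u$ such that $\int u=1$, $u*\varphi\le0$ outside $B(0,r)$, and

$$|u|\le K\omega,\qquad K=Cr^{-d}\exp\big((1+\sigma^{-2})\Omega_0^2/(2r^2)\big).$$

In particular $\int uf^2=\int(u*\varphi)\,d\mu\le0$. Let $\bar f$ be the mean of $f$ for the weight $\omega$. Then

$$\bar f^2\le\int|u|\,|f^2-\bar f^2|\le\int|u|\big(2\bar f|f-\bar f|+|f-\bar f|^2\big)\le\frac{\bar f^2}2+CK^2\int\omega|f-\bar f|^2.$$

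The Gaussian Poincaré inequality bounds the last integral by $\sigma^2\int\omega|\nabla f|^2$. Hence $\int\omega f^2\le CK^2\int\omega|\nabla f|^2$. Any $\Omega>\Omega_0$ is therefore admissible when $\sigma$ is large and $r_0$ is small. □

### 5.2. Proof of Proposition 2 for $d=1$

Fix a small $\delta>0$, and put

$$L=(1-\delta)\frac{2\pi}{\sqrt\epsilon},\qquad r=\frac{(1+\delta)\pi}{\sqrt{\log L}},\qquad\eta=\frac{2r}L.$$

Let $E$ be the Cantor set obtained from $[0,1]$ by repeatedly removing the middle fraction $\eta$ of each interval. Then

$$1-\dim E\sim\frac\eta{\log2}\sim\frac{1+\delta}{1-\delta}\,\tau_1(\epsilon).$$

Let $t>L$ and let $\mu$ be carried by $tE$. Consider the first generation of $tE$ whose intervals have length at most $L$. The gaps between them are longer than $\eta L=2r$. So their open $r$-neighbourhoods are disjoint intervals of length at most $L+2r$.

Choose points $y_i$, $i\in\mathbb Z$, outside these neighbourhoods, taking for $y_{i+1}$ the last such point not exceeding $y_i+L+2r$. Then $y_{i+2}-y_i>L$, so $\sum_i\omega_{y_i}\le C$. We have $f(y)^2\le C\int_{y-1}^{y+1}(f^2+f'^2)$. Lemma 5, with $\pi<\Omega<(1+\delta)\pi$, therefore gives

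$$\sum_if(y_i)^2\le Ce^{\Omega^2/r^2}\|f'\|_2^2=o(L)\,\|f'\|_2^2.$$

Let $p$ be the piecewise linear interpolant of $f$ at the $y_i$. Then $\|p\|_2=o(L)\|f'\|_2$ and $\|f'-p'\|_2\le\|f'\|_2$. By Wirtinger's inequality on each $[y_i,y_{i+1}]$,

$$1\le\|f-p\|_2+\|p\|_2\le\Big(\frac{L+2r}\pi+o(L)\Big)\|f'\|_2.$$

Thus $J(\mu*\varphi)\ge(1-o(1))4\pi^2/L^2\ge\epsilon$ for small $\epsilon$, uniformly in $t$ and $\mu$. So $E$ has gain $\epsilon$. Finally let $\delta\to0$. □

### 5.3. Proof of Proposition 2 for $d\ge2$

Let $\eta=2^{-q}$. Let $E$ be the set of points of $[0,1]^d$ having a binary expansion, with digits in $\{0,1\}^d$, in which the zero digit never occurs $q$ times in a row. Cutting the expansion after each non-zero digit shows that $E$ is self-similar, with the open set condition. Its dimension $s$ solves $(2^d-1)\sum_{j=1}^q2^{-js}=1$ (Mattila 1995). Hence $2^{d-s}(1-\eta^d)\le1$, and

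$$d-\dim E\le C\eta^d.\tag{5}$$

In every dyadic cube of side at most $1$, the set $E$ misses the interior of the lower corner subcube of relative side $\eta$. Take $r\le r_0$ and $L=2r/\eta$. For $t\ge L$, there is therefore a translated cubic lattice, of mesh between $L$ and $2L$, whose points $y$ are centres of balls $B(y,r)$ disjoint from $tE$.

Let $Q$ be the lattice cell centred at $y$. For large $L$,

$$\int_Qf^2\le CL^d\Big(\int_{B(y,1)}f^2+\Gamma\int_Q|\nabla f|^2\Big),$$

where $\Gamma=\log L$ if $d=2$ and $\Gamma=1$ if $d\ge3$. This is the usual capacity estimate for perforated domains (compare Rauch and Taylor 1975). To prove it, apply the Poincaré inequality to two consecutive dyadic annuli about $y$, of radius about $2^k$. The means of $f$ on them differ by at most $C2^{k(1-d/2)}$ times the $L_2$ norm of $\nabla f$ on their union. Sum these differences by the Cauchy–Schwarz inequality, and then use the Poincaré inequality on $Q$.

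Summing over the cells and applying Lemma 5, we find that every probability $\mu$ on $tE$ satisfies

$$J(\mu*\varphi)\ge\frac{c}{L^d\big(e^{\Omega^2/r^2}+\Gamma\big)}.$$

If $d\ge3$, take $r=r_0$, which gives the gain $c\eta^d$. If $d=2$, take $r=\Omega/\sqrt{\log\log(1/\eta)}$, which gives the gain $c\eta^2\log\log(1/\eta)/\log(1/\eta)$. In both cases the gain $\epsilon$ is reached with $\eta^d\le C\tau_d(\epsilon)$, and (5) concludes the proof. □

## 6. Priors on sets with few holes

We show that a set with too few holes in a cube of side $L$ carries a prior with small Fisher information. We first construct a measure whose convolution with $\varphi$ is almost constant, and then multiply it by a slowly varying function. Throughout, $L$ is large and $W=(\log L)^3$.

### 6.1. Positive quadrature and slowly varying weights

The cubes $I_j=Wj+[-W,W]^d$, $j\in\mathbb Z^d$, will be called *windows*. We regard each as a torus. Let $A_j\subset I_j$ be a closed set containing $\partial I_j$. We say that $A_j$ has *order* $\Omega$ if it carries a positive measure $\nu_j$ of mass $(2W)^d$ whose Fourier coefficients vanish at all $\xi\in(\pi/W)\mathbb Z^d$ with $0<|\xi|<\Omega$.

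The duality argument below is standard in positive quadrature (see Mhaskar *et al.* 2001). The bound on the measure of $\{F\ge0\}$ used in (a) is the one in Babenko (1984).

**Lemma 6.** *(a) Let $d=1$ and let $N\ge2$ be an integer. If every family of at most $N$ gaps of $A_j$ has total length less than $2W/N$, then $A_j$ has order $\pi N/W$.*

*(b) If every point of $I_j$ is within $h$ of $A_j$, then $A_j$ has order $c_0/h$, where $c_0>0$ depends only on $d$.*

**Proof.** Suppose that $A_j$ does not have order $\Omega$. By separation of convex sets, there is a real trigonometric polynomial $F$, with frequencies in $0<|\xi|<\Omega$, such that $F<0$ on $A_j$.

In case (a), $F$ has degree less than $N$. The set $\{F\ge0\}$ thus has fewer than $N$ components, each contained in a gap, and its measure is less than $2W/N$. But $F$ sums to zero on every coset of the subgroup of order $N$. So every coset meets $\{F\ge0\}$, and the measure is at least $2W/N$. This is a contradiction.

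In case (b), write $F=F*K_\Omega$, where $K_\Omega=\Omega^dK(\Omega\,\cdot)$ and $K$ is a fixed Schwartz function with $\hat K=1$ on the unit ball. We have $F_+(x)\le\sup_{|u|\le h}|F(x+u)-F(x)|$. For $h\Omega\le1$, integration over the torus gives

$$\tfrac12\|F\|_1=\int F_+\le Ch\Omega\,\|F\|_1.$$

This is impossible when $h\Omega$ is small. □

Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_j\chi(\cdot-j)=1$ and $|\hat\chi(u)|\le Ce^{-c\sqrt{|u|}}$. One may convolve the indicator of the centred unit cube with a Gevrey bump function. Put $\chi_j=\chi(\cdot/W-j)$.

**Lemma 7.** *Suppose that each $A_j$ has order $\Omega_j\ge3$. Put $\nu=\sum_j\chi_j\nu_j$ and $m_0=\nu*\varphi$. Let $\Omega(x)$ be the least $\Omega_j$ among the windows within distance $W$ of $x$. Then $m_0-1$ and its first two derivatives are bounded at $x$ by*

$$CW^de^{-(\Omega(x)-2)^2/2}+L^{-3}.$$

**Proof.** We have $m_0-1=\sum_j(\chi_j\nu_j-\chi_j)*\varphi$. The windows at distance more than $W$ from $x$ contribute at most $CW^de^{-W^2/4}$ in total. There are boundedly many others.

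For each of these, expand $\nu_j$ in its Fourier series, whose coefficients have modulus at most $1$. Its contribution to any of the three quantities is at most

$$C\int|\hat\chi_j(u)|\sum_{\xi\in(\pi/W)\mathbb Z^d,\ |\xi|\ge\Omega_j}(1+|\xi+u|^2)\,e^{-|\xi+u|^2/2}\,du.$$

For $|u|\le1$ the sum is at most $CW^de^{-(\Omega_j-2)^2/2}$, and $\|\hat\chi_j\|_1\le C$. For $|u|>1$ the sum is at most $CW^d$, and $\int_{|u|>1}|\hat\chi_j|\le Ce^{-c\sqrt W}$. This last quantity is smaller than any fixed power of $1/L$. □

**Lemma 8.** *Let $\nu$ be a positive measure such that $m_0=\nu*\varphi$ lies between $1/2$ and $2$. Let $\psi\ge0$ be Lipschitz with compact support, and suppose that $m=(\psi^2\nu)*\varphi$ is not zero. Put $\nu_x(dy)=\varphi(x-y)\nu(dy)$ and*

$$e_\psi(x)^2=\int(\psi(y)-\psi(x))^2(1+|y-x|^2)\,\nu_x(dy).$$

*Then $|\nabla m|^2/m\le C(\psi^2|\nabla m_0|^2+e_\psi^2)$.*

**Proof.** Since $m_0\le2$, unit balls have bounded $\nu$-measure. So each moment of $\nu_x$ about $x$ is bounded. Also $\nabla m(x)=\int\psi(y)^2(y-x)\,\nu_x(dy)$.

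If $\psi(x)\le4e_\psi(x)$, the Cauchy–Schwarz inequality gives

$$|\nabla m|^2/m\le\int\psi(y)^2|y-x|^2\,\nu_x(dy)\le Ce_\psi^2.$$

Otherwise $\sqrt m\ge\psi/\sqrt2-e_\psi\ge\psi/4$ at $x$. Expanding $\psi(y)^2$ about $\psi(x)$ gives $|\nabla m|\le\psi^2|\nabla m_0|+C\psi e_\psi$, and the result follows. □

### 6.2. Proof of Proposition 3 for $d=1$

Fix $\delta\in(0,1/4)$, and put

$$L=(1+\delta)\frac{2\pi}{\sqrt\epsilon},\qquad g=\frac{2\pi}{\sqrt{\log L}},\qquad N=\Big\lfloor\frac{2W}{(1-\delta)g}\Big\rfloor.$$

Let $A$ be a compact set on which every probability satisfies $J(\mu*\varphi)\ge\epsilon$. Let $I$ be a closed interval of length $L$. By translation, assume $I=[-L/2,L/2]$.

Define $A_j$ by removing from $I_j$ the components of $\operatorname{int}(I_j\cap I)\setminus A$. These are its gaps. Call the window *blocked* if some family of at most $N$ gaps has total length at least $2W/N$. Call it *rough* if the same holds with $3N$ in place of $N$.

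**Lemma 9.** *If $\epsilon$ is small enough, depending only on $\delta$, there is a blocked window or there are at least $30$ rough windows.*

**Proof.** Suppose not. By Lemma 6(a), every $A_j$ has order $\pi N/W\sim\sqrt{\log L}/(1-\delta)$, and all but $29$ at most have three times this order. By Lemma 7, $m_0-1$, $m_0'$ and $m_0''$ are $O(L^{-1/2-\delta})$ everywhere, and $O(L^{-3})$ outside a set of length $O(W)$. In particular $\int_Im_0'^2=o(1/L)$.

Take $\psi(x)=\cos(\pi x/L)1_I(x)$. The measure $\psi^2\nu$ is carried by $A$. Put $m=(\psi^2\nu)*\varphi$. Since $(\psi^2)'$ is $O(L^{-2})$-Lipschitz, Taylor's formula gives

$$m=\psi^2m_0+(\psi^2)'m_0'+O(L^{-2}),\qquad m'=\psi^2m_0'+(\psi^2)'(m_0+m_0'')+O(L^{-2}).$$

For $|x|\le L/2-\sqrt L$ we have $\psi\ge cL^{-1/2}$. On this set, uniformly, $m=(1+o(1))\psi^2$ and

$$|m'|/\sqrt m\le(1+o(1))\big(2|\psi'|+|m_0'|\big)+O(L^{-3/2}).$$

On its complement we use Lemma 8, with $e_\psi(x)\le CL^{-1}e^{-\operatorname{dist}(x,I)}$. The contribution to $J(m)$ is $o(1/L)$. Consequently

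$$J(m)\le(1+o(1))\,4\int\psi'^2=(1+o(1))\frac{2\pi^2}L,\qquad\int m\ge(1-o(1))\frac L2.$$

After normalization, $\psi^2\nu$ is a probability $\mu$ on $A$ with $J(\mu*\varphi)\le(1+o(1))4\pi^2/L^2<\epsilon$. This is a contradiction. □

In the first case of the lemma, select one blocked window and put $k=1$. In the second, select $k=15$ rough windows with disjoint interiors. Remove from $I$ the families of gaps which make these windows blocked or rough. The fraction of $I$ removed is at least

$$\zeta=(1-\delta)g/L\quad\text{if }k=1,\qquad\zeta=5(1-\delta)g/L\quad\text{if }k=15.$$

The remaining closed intervals cover $A\cap I$. At most $45N$ of them lie between two removed gaps of the same window, and their total relative length $P_2$ is at most $30W/L$. There are at most $k+1$ others, of total relative length $P_1$. We have $P_1+P_2\le1-\zeta$.

Put $\kappa=(1-2\delta)g/(L\log2)$. To the relative lengths $p_i$ of the intervals, apply the inequality

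$$p^{1-\kappa}\le q^{-\kappa}\big((1-\kappa)p+\kappa q\big),$$

with $q=1/L$ in the first group and $q=1/(k+1)$ in the second. The first group contributes at most $(1-\kappa)P_2+o(\kappa)$. Therefore

$$\sum_ip_i^{1-\kappa}\le(k+1)^\kappa\big(1-(1-\kappa)\zeta\big)+o(\kappa)=1+\kappa\log(k+1)-\zeta+o(\kappa).$$

For small $\epsilon$ this is at most $1$ in both cases.

Now let $E$ have gain $\epsilon$. For any sufficiently short closed interval, of length $l>0$, apply the above to $A=(L/l)E$. The part of $E$ in this interval is covered by finitely many subintervals, of lengths $l_i\le(1-(1-\delta)g/L)\,l$, with $\sum_il_i^{1-\kappa}\le l^{1-\kappa}$. By iteration, $E$ has finite $(1-\kappa)$-dimensional Hausdorff measure. Hence

$$1-\dim E\ge\kappa\sim\frac{1-2\delta}{1+\delta}\,\tau_1(\epsilon).$$

Letting $\delta\to0$ completes the proof. □

### 6.3. Proof of Proposition 3 for $d=2$

With $c_0$ from Lemma 6, put

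$$\lambda=\log L,\qquad r=\frac{c_0}{6\sqrt{\log\lambda}},\qquad\Phi(u)=\min(u/r,\,r/u),\quad\Phi(0)=0.$$

**Lemma 10.** *Let $A\subset\mathbb R^2$ be compact, and let $Q$ be a square of side $L$ centred at a point of $A$. If $L$ is large enough and*

$$\int_{3Q}\Phi(\operatorname{dist}(x,A))\,dx\le r^2\lambda,\tag{6}$$

*then $A$ carries a probability $\mu$ with $J(\mu*\varphi)\le C_0/L^2$, where $C_0$ is an absolute constant.*

**Proof.** Write $u(x)=\operatorname{dist}(x,A)$. If $x\in2Q$ and $0<u(x)\le\lambda$, the disc $B(x,u(x)/2)$ lies in $3Q$. It contributes at least $(\pi/8)u(x)^2\Phi(u(x))$ to (6). We draw three consequences.

First, $u<\lambda$ on $2Q$. Otherwise $u=\lambda$ at some point of $2Q$, and its disc contributes at least $\pi r\lambda/8>r^2\lambda$.

Second, a disc with $u(x)\ge r$ contributes at least $\pi r^2/8$. By Vitali's covering lemma, $Q\cap\{u\ge r\}$ is covered by at most $3\lambda$ discs $B(x_i,3\lambda)$.

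Third, a disc with $u(x)>1/\lambda$ contributes at least $c\lambda^{-3}$. Discs chosen in distinct windows have bounded overlap, since $\lambda\le W$. So at most $C\lambda^4$ windows inside $2Q$ contain a point with $u>1/\lambda$.

Take $A_j=\partial I_j\cup\big(I_j\cap(A\cup\{u\ge r\})\big)$. By Lemma 6(b), every $A_j$ has order $6\sqrt{\log\lambda}$. If $u\le1/\lambda$ on $I_j$, then $A_j$ has order $c_0\lambda$. By Lemma 7, $|m_0-1|+|\nabla m_0|\le\lambda^{-10}$ everywhere, and

$$\int_Q|\nabla m_0|^2\le C\lambda^4W^2\lambda^{-20}+CL^{-4}\le1.$$

Let $\psi_0$ be $C/L$-Lipschitz, with values in $[0,1]$, supported in $Q$ and equal to $1$ on the concentric square of half its side. For $i\ge1$, let $\psi_i$ equal $0$ on $B(x_i,3\lambda)$ and $1$ outside $B(x_i,\sqrt L)$, and be affine in $\log|x-x_i|$ in between. Put $\psi=\min_{i\ge0}\psi_i$. Then $\psi^2\nu$ is carried by $A$. Its mass is at least $cL^2$, since the discs $B(x_i,2\sqrt L)$ have total area $o(L^2)$.

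We have $\int e_{\psi_0}^2\le C$. For $i\ge1$,

$$|\psi_i(y)-\psi_i(x)|\le\frac C\lambda\,\frac{|y-x|(1+|y-x|)}{1+|x-x_i|},$$

and the difference vanishes when both points are outside $B(x_i,\sqrt L)$. Hence $\int e_{\psi_i}^2\le C\lambda^{-2}\log L=C/\lambda$. Since $e_\psi^2\le\sum_ie_{\psi_i}^2$, we obtain $\int e_\psi^2\le C$. Lemma 8 gives $J((\psi^2\nu)*\varphi)\le C$, and it remains to normalize. □

Let $E$ have gain $\epsilon$, and take $L=\sqrt{2C_0/\epsilon}$. We finish with a maximal function argument of the type used for mean porous sets by Koskela and Rohde (1997). Let $K$ be the $1$-neighbourhood of $E$, and put

$$\phi_k(y)=\Phi\big(3L2^k\operatorname{dist}(y,E)\big)1_K(y).$$

Then $\sum_k\phi_k\le4$. By Lemma 10, (6) must fail for $A=3L2^kE$ as soon as $k$ is at least some $k_0$. So for $k\ge k_0$ and $x\in E$, the mean of $\phi_k$ on the square of centre $x$ and side $2^{-k}$ is at least

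$$\eta=\frac{r^2\lambda}{9L^2}\ge c\,\tau_2(\epsilon).$$

Let $\mathcal A_k$ denote averaging over centred squares of side $2^{1-k}$, and put $\Sigma=\sum_{k\ge k_0}\mathcal A_k\phi_k$. On the $2^{-j-1}$-neighbourhood $E_j$ of $E$ we have $\Sigma\ge\eta(j-k_0)/4$.

Let $p\ge2$, with conjugate exponent $p'$. The Hardy–Littlewood maximal operator $\mathcal M$ has norm at most $Cp$ on $L_{p'}$. Writing $|K|$ for the area of $K$, we obtain for $h\ge0$

$$\int\Sigma\,h=\sum_{k\ge k_0}\int\phi_k\,\mathcal A_kh\le4\int_K\mathcal Mh\le Cp\,|K|^{1/p}\|h\|_{p'}.$$

Thus $\|\Sigma\|_p\le Cp\,|K|^{1/p}$. Markov's inequality, with $p=c\eta(j-k_0)$ and $c$ a small absolute constant, gives

$$|E_j|\le|K|\,e^{-c\eta(j-k_0)}$$

for large $j$. The upper box dimension of $E$, and hence its Hausdorff dimension, is at most $2-c\eta$. This proves Proposition 3 and completes the proof of Theorem 2. □
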